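\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,float,algorithm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
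\DeclareMathOperator{\spn}{span}

\title{One Coupling for All Iterates: A Short Proof of\\ State Evolution for U-aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
U-aggregation combines the predictions of many pre-trained models without labels. It first equalizes their noise levels and then runs approximate message passing (AMP) from a leading singular vector. The main theorem of \citet{duan} gives the limiting accuracy of every iterate. Established routes to such a theorem combine the Dyson equation, the theory of spiked matrices, a general state evolution theorem, and a separate argument for the spectral start. We give a self-contained proof that uses none of these. A single coupling, chosen without reference to the iteration, identifies the data matrix with an explicit operator between two Hilbert spaces. State evolution reduces to Parseval's identity and Gaussian integration by parts, and the singular vector is the fixed point of a contraction. We obtain almost sure convergence for every aspect ratio and every signal strength above the spectral threshold. The printed statement is false as written, because of errors of indexing and normalization. We correct these, leaving its recursion and limiting values unchanged, and we also find the limits of the algorithm exactly as printed.
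\end{abstract}

\section{Introduction}

When many prediction models are available for a population in which no outcomes are observed, their agreement with one another can be used to judge and combine them. The U-aggregation method of \citet{duan} treats the matrix of predictions as a rank-one signal in heteroskedastic noise. It rescales this matrix with the Dyson Equalizer of \citet{landa} and estimates the two factors by AMP. Its main guarantee, Theorem 3.2 of that paper, expresses the limiting angles between the iterates and their targets through a scalar recursion called state evolution. For the underlying theory, the paper points to the Dyson equation and to \citet{mv}. We have not seen its supplement.

For a starting vector independent of the noise, state evolution was proved by Gaussian conditioning \citep{bolthausen,bayati}. Later work streamlined this technique by orthonormalizing the vectors to which the matrix is applied \citep{lu,liwei,reeves}, and the coupling of \citet{reeves} is the simplest treatment we know. \citet{yang} describes the limit of a matrix-vector product as a Gaussian part plus a correction. \citet{jones} use a diagram expansion to place the iterates of all polynomial algorithms in one limiting space with a Hermite basis.

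A singular vector depends on the noise, so a spectral start has required a further argument. \citet{mv} approximate the conditional law of the matrix given its outlying eigenvectors. \citet{mondelli} and \citet{zhong} construct an artificial AMP with a long linear phase, compare it with the real one, and let the length of that phase diverge. \citet{liwei} use two auxiliary AMP sequences, while \citet{chen} work from the singular vector equations within orthogonal AMP. These works cover more general settings than ours. To reach the present theorem through them, however, one needs a state evolution theorem, information on the outlier such as that of \citet{bgn}, an argument joining the two, and the consistency theory of the equalizer.

In this paper we give a direct proof in two steps. The first shows that the equalized matrix is close to a spiked Gaussian matrix. No Dyson equation has to be solved, since the unknown scalars cancel. The second applies Gaussian conditioning once, along a \emph{complete} orthonormal basis of the limiting space instead of along the iterates. Completeness means that the singular vector and all the iterates already have limits in that space. There is therefore no artificial algorithm, no conditioning on singular vectors, and no covariance matrix of iterates to invert. The conditioning device is borrowed from the works above. So is the idea of recognizing a singular vector from linear AMP and a spectral gap \citep{mondelli,zhang}. Our contribution is the choice of basis and the short argument that results.

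\section{Method}

\subsection{Notation and problem set-up}

We write $\|\bB\|$ for the operator norm of a matrix, $\bB_i$ for its $i$th row as a column vector, and $\theta_1(\bB)\ge\theta_2(\bB)\ge\cdots$ for its singular values. On both $\R^d$ and $\R^n$ we use the inner product $\langle\by,\by'\rangle_n=\by^\top\by'/n$ and its norm $\|\cdot\|_n$. The cosine of the angle between two vectors is $\cos(\by,\by')$.

The predictions of $d$ models for $n$ subjects are
\[
\bY_i=c_i(u_i\bv+\varsigma_i\bF\bW_i),\qquad i=1,\dots,d.
\]
Here $c_i,\varsigma_i>0$, $\bF=\diag(f_1,\dots,f_n)^{1/2}$, and $\bW\in\R^{d\times n}$ has independent $N(0,1/n)$ entries. Only $\bW$ is random. The matrix $\bar\bY$ has rows $\bY_i/\|\bY_i\|_2$. With $\lambda=\lim\|\bv\|_2$, the targets of estimation are
\[
\tilde u_i=\frac{u_i}{n^{1/4}\bar h_i^{1/2}(\lambda^2u_i^2+\varsigma_i^2)^{1/2}},\qquad
\tilde v_j=\frac{v_j}{n^{1/4}\bar f_j^{1/2}},\qquad\text{where}\quad
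n\bar h_i\bar f_j=\frac{\varsigma_i^2f_j}{\lambda^2u_i^2+\varsigma_i^2}.
\]
The last relation determines the positive numbers $\bar h_i,\bar f_j$ up to one scalar. \citet{duan} fixes it through the Dyson equation, and we allow any deterministic choice. In every case $\tilde u_i\tilde v_j=u_iv_j/(\varsigma_if_j^{1/2})$, so the ideally whitened data matrix is exactly
\begin{equation}\label{Z}
\bZ=\Big(\frac{Y_{ij}}{c_i\varsigma_if_j^{1/2}}\Big)_{i,j}=\tilde\bu\tilde\bv^\top+\bW .
\end{equation}
Let $\alpha=\lim d/n$. When $\lambda^2\sqrt\alpha>1$, put
\begin{equation}\label{init}
r=\frac1{\lambda^2\sqrt\alpha},\qquad
\kappa=\frac1{\alpha\lambda^2},\qquad
\mu_0=\sqrt{\frac{1-r^2}{1+\lambda^{-2}}},\qquad
\sigma_0=\sqrt{\frac{\lambda^{-2}+r^2}{1+\lambda^{-2}}}.
\end{equation}

\subsection{Variance stabilization and signal recovery}

For $\eta>0$ and a matrix $\bB$, define
\[
\bK^{(1)}(\eta,\bB)=\eta(\eta^2\bI+\bB\bB^\top)^{-1},\qquad
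\bK^{(2)}(\eta,\bB)=\eta(\eta^2\bI+\bB^\top\bB)^{-1}.
\]
Algorithm \ref{alg1} is the first algorithm of \citet{duan} in this notation.

\begin{algorithm}[H]
\caption{Variance Stabilization}\label{alg1}
\begin{enumerate}
\item Let $\bar\theta$ be the median of the $\min(d,n)$ singular values of $\bar\bY$. Evaluate $\bK^{(1)}$ and $\bK^{(2)}$ at $(\bar\theta,\bar\bY)$.
\item Set
\[
\hat h_i=\frac{1/K^{(1)}_{ii}-\bar\theta}{(d-\bar\theta\tr\bK^{(1)})^{1/2}},\qquad
\hat f_j=\frac{1/K^{(2)}_{jj}-\bar\theta}{(n-\bar\theta\tr\bK^{(2)})^{1/2}}.
\]
\item Return the matrix $\tilde\bY$ with entries $\bar Y_{ij}/(n\hat h_i\hat f_j)^{1/2}$.
\end{enumerate}
\end{algorithm}

Let $g_t(w)=\operatorname{sign}(w)(|w|-\tau_t)_+$, with $\tau_t\ge0$, act entrywise on vectors. Algorithm \ref{alg2} is the second algorithm of \citet{duan}, with its starting scales and two memory coefficients corrected. Section \ref{sec.printed} gives the printed values and shows why they fail.

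\begin{algorithm}[H]
\caption{Signal Recovery}\label{alg2}
\begin{enumerate}
\item Let $\hat\bv$ be a leading unit right singular vector of $\tilde\bY$, and let $\hat\bu=\tilde\bY\hat\bv/\theta_1(\tilde\bY)$. Set $\tilde\bv^0=\sigma_0\sqrt n\,\hat\bv$ and $\bw^0=\sqrt d\,\hat\bu$.
\item For $t=0,1,\dots$, with ${\sf c}_t=n^{-1}\sum_{i}g_t'(w^t_i)=\|\tilde\bu^t\|_0/n$, compute
\[
\tilde\bu^t=g_t(\bw^t),\qquad
\tilde\bv^{t+1}=\tilde\bY^\top\tilde\bu^t-{\sf c}_t\tilde\bv^t,\qquad
\bw^{t+1}=\tilde\bY\tilde\bv^{t+1}-\tilde\bu^t .
\]
\end{enumerate}
\end{algorithm}

\subsection{A limiting operator for the data matrix}\label{sec.op}

We now describe the operator that will replace $\tilde\bY$. Let $U$ be a bounded random variable with $\E U^2=1$, and let $G_0,G_1,\dots$ be i.i.d.\ standard normal and independent of $U$. Let $\cH$ be the space of square-integrable functions of these variables, with $\langle X,X'\rangle=\alpha\E[XX']$. This space stands in for $\R^d$. The space $\ell^2$, with basis $e_0,e_1,\dots$, stands in for $\R^n$.

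Choose an orthonormal basis $P_1,P_2,\dots$ of $\cH$ such that
\begin{equation}\label{pred}
P_k\text{ is a polynomial in }U,G_0,\dots,G_{k-1}.
\end{equation}
To do so, list the normalized finite products of an orthogonal polynomial in $U$ and Hermite polynomials in distinct $G_l$. At step $k$, take the first unused product that satisfies \eqref{pred}. Infinitely many do, and every product is eventually taken.

Define bounded operators $A,T:\ell^2\to\cH$ and $\Gamma:\cH\to\ell^2$ by
\begin{gather*}
Aa=\lambda a_0U+\sum_{k\ge0}a_kG_k,\qquad Ta=Aa+\sum_{k\ge1}a_kP_k,\\
\Gamma X=\big(\lambda\langle U,X\rangle,\langle P_1,X\rangle,\langle P_2,X\rangle,\dots\big).
\end{gather*}
Thus $Aa$ is $\lambda a_0U$ plus independent Gaussian noise of variance $\|a\|^2$. Since $(P_k)$ is a basis,
\begin{equation}\label{parseval}
T\Gamma X=A\Gamma X+X,\qquad \|\Gamma X\|^2=(\Gamma X)_0^2+\|X\|^2 .
\end{equation}
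The adjoint of $T$ is $T^\top X=\Gamma X+(\langle G_k,X\rangle)_{k\ge0}$. For Lipschitz $g$ and $a\ne0$, Gaussian integration by parts gives $\E[G_kg(Aa)]=a_k\E[g'(Aa)]$. Hence
\begin{equation}\label{stein}
T^\top g(Aa)=\Gamma g(Aa)+\alpha\E[g'(Aa)]\,a .
\end{equation}
The extra term $X$ in \eqref{parseval} and the last term in \eqref{stein} are exactly what Algorithm \ref{alg2} subtracts.

The same identities produce a singular vector of $T$. The linear map $\kappa\Gamma A$ preserves the coordinate $a_0$, because $\lambda\langle U,Aa\rangle=\alpha\lambda^2a_0$. On vectors with $a_0=0$ it multiplies norms by $\kappa\sqrt\alpha=r<1$. It is therefore a contraction of the hyperplane $\{a_0=\mu_0/\lambda\}$, and has a fixed point $a^\circ$ there. Put $X^\circ=Aa^\circ$, so that $a^\circ=\Gamma(\kappa X^\circ)$. By \eqref{parseval},
\[
\|a^\circ\|^2=\mu_0^2/\lambda^2+r^2(\mu_0^2+\|a^\circ\|^2).
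\]
Solving gives $\|a^\circ\|=\sigma_0$, and then $\|X^\circ\|^2=\alpha(\mu_0^2+\sigma_0^2)=\alpha$. From \eqref{parseval}, and \eqref{stein} with $g(w)=w$,
\begin{equation}\label{sing}
Ta^\circ=(1+\kappa)X^\circ,\qquad T^\top X^\circ=(\kappa^{-1}+\alpha)a^\circ .
\end{equation}
The corresponding singular value $\theta_\circ$ satisfies
\begin{equation}\label{gap}
\theta_\circ^2=(1+\kappa)(\kappa^{-1}+\alpha)=1+\alpha+\sqrt\alpha\,(r+r^{-1})>(1+\sqrt\alpha)^2 .
\end{equation}

\section{Theoretical Properties}

The proofs of the results below are in the Supplementary Material at the end of this paper.

\subsection{Consistency of variance stabilization}

We keep the numbering of the assumptions in \citet{duan}.

\medskip
\noindent(A1) $d/n\to\alpha\in(0,\infty)$.

\noindent(A2) $\|\bv\|_\infty\lesssim\|\bv\|_2\sqrt{(\log n)/n}$.

\noindent(A3) $\|\bv\|_2\to\lambda>0$.

\noindent(A4) Exactly $s$ of the $u_i$ equal $\sqrt{\gamma_u/s}$ and the others vanish, where $\gamma_u>0$ is fixed and $s/d\to\omega\in(0,1)$.

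\noindent(A5) All $\varsigma_i$ and $f_j$ lie in a fixed compact subset of $(0,\infty)$.

\begin{thm}\label{thm.white}
Under (A1)--(A5), $\|\tilde\bY-\bZ\|\to0$ almost surely.
\end{thm}

This is all we need from Algorithm \ref{alg1}. Neither a rate nor separate limits for $\hat h_i$ and $\hat f_j$ will be used.

\subsection{Asymptotic limits of the iterates}

Two further assumptions fix the scale of the targets.

\medskip
\noindent(A7) The empirical distribution of the entries of $\bx=\sqrt n\,\tilde\bu$ converges weakly to a law $\nu_u^*$ with second moment one.

\noindent(A8) $\|\tilde\bv\|_2\to\lambda$.
\medskip

We need neither (A6) of \citet{duan} nor the distributional part of the original (A8). Since $\tilde u_i$ is proportional to $u_i/\varsigma_i$, the nonzero entries of $\bx$ are positive and within a constant factor of each other. They make up a fraction tending to $\omega>0$, so the tightness in (A7) forces $\sup_n\|\bx\|_\infty<\infty$. We may therefore take $U\sim\nu_u^*$ in Section \ref{sec.op}. We can now state the main theorem.

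\begin{thm}\label{thm.main}
Assume (A1)--(A5), (A7), (A8) and $\lambda^2\sqrt\alpha>1$, and choose the sign of $\hat\bv$ so that $\tilde\bv^\top\hat\bv\ge0$. With $U\sim\nu_u^*$ and $G\sim N(0,1)$ independent, start from \eqref{init} and define
\begin{gather*}
\bar\mu_t=\lambda\alpha\,\E[Ug_t(\mu_tU+\sigma_tG)],\qquad
\bar\sigma_t^2=\alpha\,\E[g_t(\mu_tU+\sigma_tG)^2],\\
\mu_{t+1}=\lambda\bar\mu_t,\qquad \sigma_{t+1}^2=\bar\mu_t^2+\bar\sigma_t^2 .
\end{gather*}
Then almost surely, for all $t\ge0$, the iterates of Algorithm \ref{alg2} satisfy
\begin{equation}\label{limits}
\cos(\tilde\bv,\tilde\bv^{t+1})\to\frac{\mu_{t+1}}{\lambda\sigma_{t+1}},\qquad
\cos(\tilde\bu,\tilde\bu^t)\to\frac{\bar\mu_t}{\sqrt\alpha\,\lambda\bar\sigma_t},
\end{equation}
and $\cos(\tilde\bv,\tilde\bv^0)\to\mu_0/(\lambda\sigma_0)$.
\end{thm}

The proof applies to any Lipschitz functions $g_t\not\equiv0$ and any coefficients with ${\sf c}_t\to\alpha\E[g_t'(\mu_tU+\sigma_tG)]$ almost surely. The empirical choice $n^{-1}\sum_ig_t'(w_i^t)$ qualifies whenever $g_t'$ is continuous almost everywhere. The theorem is a short induction from the next proposition, which lets us run the algorithm on $T$ in place of $\tilde\bY$.

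\begin{prop}\label{prop.transfer}
Under the assumptions of Theorem \ref{thm.main}, on an enlarged probability space, there are random linear maps $L_n:\cH\to\R^d$ and $R_n:\ell^2\to\R^n$, of norm at most one for $\|\cdot\|_n$, with the following properties. Write $\by\simeq X$ if $\|\by-L_nX\|_n\to0$ almost surely, and $\bz\simeq a$ if $\|\bz-R_na\|_n\to0$ almost surely.
\begin{enumerate}
\item[(i)] If $\by\simeq X$ and $\by'\simeq X'$, then $\langle\by,\by'\rangle_n\to\langle X,X'\rangle$, and likewise in $\R^n$. Moreover, $\bx\simeq U$ and $\sqrt n\,\tilde\bv/\|\tilde\bv\|_2\simeq e_0$.
\item[(ii)] If $\by\simeq X$, then $g(\by)\simeq g(X)$ for every Lipschitz $g$, and the empirical distribution of $\by$ converges weakly to the law of $X$.
\item[(iii)] If $\bz\simeq a$, then $\tilde\bY\bz\simeq Ta$. If $\by\simeq X$, then $\tilde\bY^\top\by\simeq T^\top X$.
\item[(iv)] $\theta_1(\tilde\bY)\to\theta_\circ$, $\ \sigma_0\sqrt n\,\hat\bv\simeq a^\circ$, and $\sqrt d\,\hat\bu\simeq X^\circ$.
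\end{enumerate}
All limits hold almost surely.
\end{prop}

By its definition, $\simeq$ respects linear combinations whose coefficients converge almost surely to constants. In particular, Algorithm \ref{alg2} does not require $\lambda$ to be known: by (iv) and \eqref{gap}, $\sigma_0$ can be estimated consistently from $\theta_1(\tilde\bY)$.

\section{Comparison with the printed statement}\label{sec.printed}

The algorithm printed in \citet{duan} uses
\begin{equation}\label{printed}
\tilde\bv^0=\sqrt n\,\hat\bv,\qquad \tilde\bu^{-1}=0,\qquad
\bw^t=\tilde\bY\tilde\bv^t-\frac nd\tilde\bu^{t-1},\qquad
{\sf c}_t=\frac1d\|\bw^t\|_0 .
\end{equation}
The printed theorem has $\tilde\bv^t$ in place of $\tilde\bv^{t+1}$ in \eqref{limits}, and it lists only (A1)--(A7). We explain why each point needs correction. This section is not used in the proof of Theorem \ref{thm.main}.

Let $\rho(\tau)=\E[Ug(X^\circ)]/\E[g(X^\circ)^2]^{1/2}$, where $g$ is soft thresholding at $\tau$. Then $\rho(\tau)>0$, since $U\ge0$ and $\mu_0>0$. By Cauchy--Schwarz, $\rho(\tau)^2\le\E[U^21\{|X^\circ|>\tau\}]\to0$ as $\tau\to\infty$.

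\emph{The time index.} The limit of $\cos(\tilde\bv,\tilde\bv^0)$ is positive and does not depend on $\tau_0$. The printed value $\mu_1/(\lambda\sigma_1)$ is at most $\lambda\sqrt\alpha\,\rho(\tau_0)$. The printed claim therefore fails for large $\tau_0$.

\emph{The starting scale.} Under \eqref{printed}, $\bw^0\simeq\beta X^\circ$ with $\beta=\theta_\circ/\sqrt\alpha>1$. Hence $\cos(\tilde\bu,\tilde\bu^0)\to\rho(\tau_0/\beta)$, while the recursion predicts $\rho(\tau_0)$. These cannot agree for all $\tau_0$, because $\rho$ is positive and vanishes at infinity.

\emph{The memory coefficients.} Suppose the start is corrected. The printed ${\sf c}_0$ tends to $1$, so $\tilde\bv^1\simeq T^\top g_0(X^\circ)-a^\circ$. For large $\tau_0$ this gives a negative cosine, whereas the prediction is positive. Reading $\|\bw^t\|_0$ as $\|\tilde\bu^t\|_0$ is not enough either. With $\tau_0=0$, that reading and \eqref{sing} give
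\[
\bw^1\simeq\{\kappa^{-1}+(\alpha-1)(1+\kappa+\alpha^{-1})\}X^\circ,
\]
whereas the recursion describes $\kappa^{-1}X^\circ$. The factors $n/d$ and $1/d$ belong to noise of variance $1/d$, and the variance in \eqref{Z} is $1/n$.

\emph{Assumption (A8).} Our proof uses (A3) only as a bound. It thus shows that, above the threshold, the limit of $\cos(\tilde\bv,\hat\bv)$ is a strictly increasing function of $\lim\|\tilde\bv\|_2$. The $\lambda$ in the recursion must therefore be this limit. \citet{duan} introduces (A8) just before the theorem for this stated purpose, although its formula has $\sqrt\lambda$ in place of $\lambda$.

The uncorrected algorithm also has deterministic limits, and the same coupling identifies them.

\begin{prop}\label{prop.printed}
Under the assumptions of Theorem \ref{thm.main}, run the algorithm with \eqref{printed} and $\tau_0>0$. Define $a^0=a^\circ/\sigma_0$, $X^0=Ta^0$, and
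\[
a^{t+1}=T^\top g_t(X^t)-a^t,\qquad X^{t+1}=Ta^{t+1}-\alpha^{-1}g_t(X^t).
\]
Then almost surely, for all $t\ge0$, $\cos(\tilde\bv,\tilde\bv^t)\to\cos(e_0,a^t)$ and $\cos(\tilde\bu,\tilde\bu^t)\to\cos(U,g_t(X^t))$.
\end{prop}

\section{Discussion}

We have derived the limits of U-aggregation from one operator $T$. The two memory terms come from Parseval's identity and Gaussian integration by parts. The condition $\lambda^2\sqrt\alpha>1$ says that $\kappa\Gamma A$ is a contraction, and the initial values $\mu_0,\sigma_0$ describe its fixed point.

The argument uses Gaussian noise and the linearity of the update of $\tilde\bv^t$, both of which are part of the original problem. Linearity is what allows us to work with $\ell^2$ on one side. Like the original theorem, ours concerns each fixed iteration and gives no rate. For finite-sample bounds on AMP, see \citet{liwei} and \citet{reeves}.

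\section*{Supplementary Material}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S\arabic{subsection}}

Limits are almost sure throughout. They come from summable probability bounds, so they hold under any joint law of the data for different $n$. We quote two standard Gaussian estimates.

\medskip
\noindent(G1) Let $k\le N$ and $t\ge0$. With probability at least $1-2e^{-t^2/2}$, all singular values of an $N\times k$ matrix with i.i.d.\ $N(0,1)$ entries lie within $\sqrt k+t$ of $\sqrt N$ \citep[Theorem II.13]{ds}. In particular, $\limsup\|\bW\|\le1+\sqrt\alpha$.

\medskip
\noindent(G2) Let $\bz\sim N(0,\bI_N/n)$ with $N\le Cn$, and let $\bQ$ be independent of $\bz$ with $\|\bQ\|\le C$. For $\epsilon>0$, we have $\mathbb P(|\bz^\top\bQ\bz-n^{-1}\tr\bQ|>\epsilon)\le2e^{-cn}$, where $c=c(C,\epsilon)>0$ \citep[Theorem 6.2.1]{vershynin}.

\subsection{Proof of Theorem \ref{thm.white}}

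Every $o(1)$ here is uniform in $i$ and $j$. Put $\varphi_j=nf_j/\sum_lf_l$ and $\bM=\bZ\diag(\varphi)^{1/2}$. By \eqref{Z}, $\bar\bY_i=\bM_i/\|\bM_i\|_2$. By (A2)--(A5), $\tilde\bu\tilde\bv^\top$ has bounded norm, and each of its rows and columns has Euclidean norm $o(1)$. The signal is therefore negligible in bounded quadratic forms of a row or column of $\bM$. In particular, (G2) and a union bound give $\|\bM_i\|_2=1+o(1)$, so $\|\bar\bY-\bM\|\to0$.

The median $\bar\theta$ eventually lies in a fixed compact interval $J\subset(0,\infty)$. The upper bound follows from (G1). For the lower bound, let $k=\lfloor\min(d,n)/2\rfloor+2$. Rank-one interlacing gives, for a constant $c>0$ and large $n$,
\[
\bar\theta\ge\theta_{k-1}(\bar\bY)\ge c\,\theta_{k-1}(\bZ)\ge c\,\theta_k(\bW)\ge c\,(1-2^{-1/2})-o(1).
\]
The last step is (G1) for a submatrix of $\bW$ with dimensions $k$ and $\max(d,n)$.

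Fix $\eta\in J$, and let $\bM_{-i}$ be $\bM$ without row $i$. The Schur complement formula reads
\[
1/K^{(1)}_{ii}(\eta,\bM)-\eta=\bM_i^\top\bK^{(2)}(\eta,\bM_{-i})\,\bM_i .
\]
The middle matrix is independent of $\bM_i$ and has norm at most $1/\eta$. It differs from $\bK^{(2)}(\eta,\bM)$ by a matrix of rank at most one and norm at most $1/\eta$. Apply (G2), and argue in the same way for columns. At $(\eta,\bM)$ we obtain
\begin{equation}\label{schur}
1/K^{(1)}_{ii}-\eta=\beta_2+o(1),\qquad 1/K^{(2)}_{jj}-\eta=\varphi_j\beta_1+o(1),
\end{equation}
where $\beta_1=n^{-1}\tr\bK^{(1)}$ and $\beta_2=n^{-1}\sum_j\varphi_jK^{(2)}_{jj}$.

On the set $\{\eta\in J,\ \|\bB\|\le C\}$, the matrices $\bK^{(1)},\bK^{(2)}$ have spectra in a fixed compact subset of $(0,\infty)$. They are also Lipschitz in $(\eta,\bB)$ in operator norm, uniformly in $n$. Hence $\beta_1,\beta_2$ are bounded above and away from zero, and all terms in \eqref{schur} are uniformly Lipschitz. So \eqref{schur} extends from rational $\eta$ to hold uniformly on $J$, and then holds at $(\bar\theta,\bar\bY)$.

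At that point the two denominators in Algorithm \ref{alg1} agree, since $\bar\bY\bar\bY^\top$ and $\bar\bY^\top\bar\bY$ have the same nonzero eigenvalues. Their product is
\[
d-\bar\theta\tr\bK^{(1)}=\sum_iK^{(1)}_{ii}\big(1/K^{(1)}_{ii}-\bar\theta\big)=n\beta_1(\beta_2+o(1)).
\]
The unknown scalars now cancel, as they do at the population level in \citet[Proposition 2]{landa}:
\[
n\hat h_i\hat f_j=\frac{(\beta_2+o(1))(\varphi_j\beta_1+o(1))}{\beta_1(\beta_2+o(1))}=\varphi_j+o(1).
\]
Thus $\tilde Y_{ij}=\delta_i\delta_j'Z_{ij}$ for some factors with $\delta_i\delta'_j=1+o(1)$. Normalize them so that $\delta'_1=1$. Then $\delta_i=1+o(1)$ and $\delta_j'=1+o(1)$. Since $\|\bZ\|$ is bounded, $\|\tilde\bY-\bZ\|\to0$. \qed

\subsection{Proof of Proposition \ref{prop.transfer}}

\emph{The coupling.} We carry out the triangular decomposition of \citet{bartlett} in an adaptively chosen basis. As in \citet{liwei} and \citet{reeves}, auxiliary Gaussians fill in the directions already used.

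Let $m=\min(d,n-1)$, and let $\bzeta_1,\dots,\bzeta_m$ be i.i.d.\ $N(0,\bI_d)$ and independent of $\bW$. We construct $\bxi_0,\dots,\bxi_m\in\R^d$ and two families $\bp_1,\dots,\bp_m\in\R^d$ and $\bq_0,\dots,\bq_m\in\R^n$, each orthonormal for $\langle\cdot,\cdot\rangle_n$. Let $\Pi_k$ and $\Pi_k'$ be the projections onto $\{\bp_1,\dots,\bp_k\}^\perp$ and $\{\bq_0,\dots,\bq_k\}^\perp$. For a function $\phi$ of $(U,G_0,\dots,G_k)$, write $[\phi]=\phi(\bx,\bxi_0,\dots,\bxi_k)\in\R^d$, evaluated entrywise.

Start with $\bq_0=\sqrt n\,\tilde\bv/\|\tilde\bv\|_2$ and $\bxi_0=\bW\bq_0$. For $k=1,\dots,m$, let $\bp_k$ be the normalization of $\Pi_{k-1}[P_k]$, which is available by \eqref{pred}. If that vector is zero, normalize the first nonzero column of $\Pi_{k-1}$ instead. Then set
\[
\chi_k=\|\Pi'_{k-1}\bW^\top\bp_k\|_n,\qquad
\bq_k=\chi_k^{-1}\Pi'_{k-1}\bW^\top\bp_k,\qquad
\bxi_k=\Pi_k\bW\bq_k+(\bI-\Pi_k)\bzeta_k .
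\]

Let $\mathcal F_k$ be generated by all $\bW\bq_l$, $\bW^\top\bp_l$ and $\bzeta_l$ with $l\le k$. It determines $\bW$ except for the block $\Pi_k\bW\Pi_k'$. We claim that, given $\mathcal F_k$, this block has i.i.d.\ $N(0,1/n)$ entries in Euclidean orthonormal bases of the two ranges.

For $k=0$ this is rotation invariance, which also gives $\bxi_0\sim N(0,\bI_d)$. Now condition on $\mathcal F_{k-1}$, so that $\bp_k$ is fixed. The row of the current block in direction $\bp_k$ determines $\chi_k$ and $\bq_k$, and is independent of the other rows. Given that row, the column of the other rows in direction $\bq_k$ yields $\Pi_k\bW\bq_k\sim N(0,\Pi_k)$, independently of the remaining block. This proves the claim. It also shows that $\bxi_0,\dots,\bxi_m$ are i.i.d.\ $N(0,\bI_d)$, and that $n\chi_k^2$ is chi-squared with $n-k$ degrees of freedom.

By construction, $\bW^\top\bp_l\in\spn(\bq_0,\dots,\bq_l)$. So $\langle\bp_l,\bW\bq_k\rangle_n$ is $0$ for $l<k$ and $\chi_k$ for $l=k$, and
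\[
\bW\bq_k=\chi_k\bp_k+\bxi_k-(\bI-\Pi_k)\bzeta_k .
\]
Here $\|(\bI-\Pi_k)\bzeta_k\|_2^2$ is chi-squared with $k$ degrees of freedom. Hence, for each fixed $k\ge1$,
\begin{equation}\label{key}
\|\bW\bq_k-\bp_k-\bxi_k\|_n\to0 .
\end{equation}
Finally, define
\[
L_nX=\sum_{k=1}^m\langle P_k,X\rangle\bp_k,\qquad R_na=\sum_{k=0}^ma_k\bq_k .
\]

\emph{Part (i).} The norm bounds and the convergence of inner products follow from orthonormality and $m\to\infty$. Also $\bq_0=R_ne_0$.

Let $\mathcal D$ be the set of continuous functions of polynomial growth in finitely many of $U,G_0,G_1,\dots$. For $\phi,\psi\in\mathcal D$,
\begin{equation}\label{lln}
\langle[\phi],[\psi]\rangle_n\to\langle\phi,\psi\rangle .
\end{equation}
Indeed, the expectation converges by (A7) and the boundedness of the entries of $\bx$. The $d$ summands are independent with bounded fourth moments, so a deviation of size $\epsilon$ has probability $O(n^{-2})$.

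By \eqref{lln}, the Gram matrix of $[P_1],\dots,[P_k]$ tends to the identity. Gram--Schmidt therefore changes these vectors by $o(1)$, which means $[P_k]\simeq P_k$. Given $\phi\in\mathcal D$, take a finite combination $\psi$ of the $P_k$ with $\|\phi-\psi\|\le\epsilon$. Then \eqref{lln} gives $\limsup\|[\phi]-L_n\phi\|_n\le2\epsilon$. Hence
\begin{equation}\label{eval}
[\phi]\simeq\phi\qquad\text{for every }\phi\in\mathcal D .
\end{equation}
In particular, $\bx\simeq U$, $\bxi_k\simeq G_k$ and $\mathbf 1\simeq1$.

\emph{Part (ii).} Take $\phi\in\mathcal D$ with $\|X-\phi\|\le\epsilon$. Applying \eqref{eval} to $\phi$ and to $g\circ\phi$ gives
\[
\limsup\|g(\by)-L_ng(X)\|_n\le\limsup\|g(\by)-g([\phi])\|_n+\|g(\phi)-g(X)\|\le2\operatorname{Lip}(g)\,\epsilon .
\]
So $g(\by)\simeq g(X)$. The inner product with $\mathbf 1$ then gives $d^{-1}\sum_ig(y_i)\to\E g(X)$. Weak convergence follows by using a countable convergence-determining family of Lipschitz functions.

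\emph{Part (iii).} By Theorem \ref{thm.white} we may replace $\tilde\bY$ with $\bZ=n^{-1}\|\tilde\bv\|_2\,\bx\bq_0^\top+\bW$. The operators $\bZ R_n-L_nT$ and $\bZ^\top L_n-R_nT^\top$ are almost surely bounded uniformly in $n$. It is thus enough to show that they tend to zero on each basis vector. By (A8) and \eqref{key},
\[
\bZ\bq_0=\|\tilde\bv\|_2\,\bx+\bxi_0\simeq\lambda U+G_0=Te_0,\qquad
\bZ\bq_k=\bW\bq_k\simeq P_k+G_k=Te_k\quad(k\ge1).
\]
Since $\bZ^\top\bp_k\in\spn(\bq_0,\dots,\bq_k)$, part (i) now gives
\[
\bZ^\top\bp_k=\sum_{l\le k}\langle\bp_k,\bZ\bq_l\rangle_n\,\bq_l\simeq\sum_{l\le k}\langle P_k,Te_l\rangle e_l=T^\top P_k .
\]
The last equality holds because $\langle P_k,P_l+G_l\rangle=0$ for $l>k$, by \eqref{pred}.

\emph{Part (iv).} Let $\bz=R_na^\circ$. Then $\|\bz\|_n\to\sigma_0>0$, and (iii) and \eqref{sing} give
\[
\|(\tilde\bY^\top\tilde\bY-\theta_\circ^2\bI)\bz\|_n\to0 .
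\]
On the other hand, $\theta_2(\tilde\bY)\le\|\bW\|+\|\tilde\bY-\bZ\|$. By (G1) and \eqref{gap}, $\limsup\theta_2(\tilde\bY)<\theta_\circ$. Expanding $\bz$ in eigenvectors of $\tilde\bY^\top\tilde\bY$, we see that its component orthogonal to $\hat\bv$ tends to zero and that $\theta_1(\tilde\bY)\to\theta_\circ$.

Thus $\bz=\pm\sigma_0\sqrt n\,\hat\bv+o(1)$ in $\|\cdot\|_n$. The sign is eventually positive, because $\langle\bq_0,\bz\rangle_n=\mu_0/\lambda>0$ and $\bq_0^\top\hat\bv\ge0$. By (iii) and \eqref{sing}, $\sqrt d\,\hat\bu\simeq\beta X^\circ$ for some $\beta>0$. Comparing norms gives $\beta=1$. \qed

\subsection{Proof of Theorem \ref{thm.main}}

Set $a^0=a^\circ$ and $a^{t+1}=\Gamma g_t(Aa^t)$. We show by induction that
\[
\tilde\bv^t\simeq a^t,\qquad \bw^t\simeq Aa^t,\qquad \lambda a_0^t=\mu_t,\qquad \|a^t\|=\sigma_t>0 .
\]
The case $t=0$ is Proposition \ref{prop.transfer}(iv) together with Section \ref{sec.op}.

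Assume the statement at $t$. Then $(U,Aa^t)$ has the law of $(U,\mu_tU+\sigma_tG)$. By part (ii), $\tilde\bu^t\simeq g_t(Aa^t)$. Part (ii) also gives ${\sf c}_t\to\alpha\E[g_t'(Aa^t)]$, since $Aa^t$ has a density and $g_t'$ is bounded and continuous almost everywhere. Now part (iii), \eqref{stein} and \eqref{parseval} yield
\begin{align*}
\tilde\bv^{t+1}&\simeq T^\top g_t(Aa^t)-\alpha\E[g_t'(Aa^t)]\,a^t=a^{t+1},\\
\bw^{t+1}&\simeq Ta^{t+1}-g_t(Aa^t)=Aa^{t+1}.
\end{align*}
By the definition of $\Gamma$ and \eqref{parseval}, $a_0^{t+1}=\bar\mu_t$ and $\|a^{t+1}\|^2=\bar\mu_t^2+\bar\sigma_t^2$. Moreover $\bar\sigma_t>0$, because $g_t$ is continuous and not identically zero and $Aa^t$ has full support. This completes the induction. By part (i),
\[
\cos(\tilde\bv,\tilde\bv^t)\to\frac{a^t_0}{\|a^t\|}=\frac{\mu_t}{\lambda\sigma_t},\qquad
\cos(\tilde\bu,\tilde\bu^t)\to\frac{\langle U,g_t(Aa^t)\rangle}{\|U\|\,\|g_t(Aa^t)\|}=\frac{\bar\mu_t}{\sqrt\alpha\,\lambda\bar\sigma_t}
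\]
for every $t\ge0$. \qed

\subsection{Proof of Proposition \ref{prop.printed}}

It suffices to show that each $a^t$ is nonzero and each $X^t$ has a positive density. Proposition \ref{prop.transfer} then gives $\tilde\bv^t\simeq a^t$, $\bw^t\simeq X^t$ and $\|\bw^t\|_0/d\to1$ by induction, and both limiting cosines are defined.

Let $\mathcal E_t=\spn\{X^0,g_0(X^0),\dots,g_{t-1}(X^{t-1})\}$, and let $\mathcal G_t$ be generated by $U,Aa^0,\dots,Aa^t$. We claim that $a^0,\dots,a^t$ form a basis of $\Gamma\mathcal E_t$. This holds at $t=0$, where $X^0$ is a positive multiple of $X^\circ$. Also $g_0(X^0)\notin\mathcal E_0$, since $\tau_0>0$.

Suppose the claim holds up to $t$. By \eqref{parseval}, $X^l\in Aa^l+\mathcal E_l$ for $l\le t$, so each $X^l$ is $\mathcal G_l$-measurable. If $t\ge1$, the linear independence of $a^0,\dots,a^t$ makes $X^t$ a nondegenerate Gaussian given $\mathcal G_{t-1}$. Thus $X^t$ has a positive density. Moreover, $g_t(X^t)$ is not $\mathcal G_{t-1}$-measurable, so it lies outside $\mathcal E_t$.

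If $b\perp a^0,\dots,a^t$, then $\sum_kb_kG_k$ is independent of $g_t(X^t)$. The formula for $T^\top$ therefore gives $a^{t+1}\in\Gamma g_t(X^t)+\spn(a^0,\dots,a^t)$. Since $\Gamma$ is injective, the claim follows at $t+1$. \qed

\end{document}
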